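# A sharp smoothness threshold for Bayesian moment estimation with Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Florens and Simoni obtain a posterior for a parameter $\theta$ defined by moment restrictions by combining a Gaussian process prior on the density with a Gaussian approximation of the empirical process. We determine how smooth the density must be for this posterior to be valid. The density is positive and continuous on $[0,1]^m$, the moment function is smooth, and the approximation uses the true covariance operator. For every fixed prior that has full support and varies regularly with $\theta$, the posterior is asymptotically normal with the efficient variance, but its center carries a deterministic bias. At a generic density of Hölder smoothness $\beta$, this bias exceeds every multiple of $n^{-2\beta/m}$ infinitely often. Hence, for $\beta\le m/4$, no such prior gives root-$n$ contraction at all densities. Conversely, given a smooth family of prior means, one explicit prior covariance gives an efficient Bernstein–von Mises theorem for all $\beta>m/4$. For linear functionals we prove a sharp finite-sample bound on the bias, valid for all Gaussian priors with $L^2$-bounded mean. It shows that a uniform Bernstein–von Mises theorem and minimax density estimation are incompatible when $\beta\le m/2$.

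**Key words:** Moment conditions, Gaussian processes, Bernstein–von Mises theorem, posterior bias, lower bounds.

**JEL code:** C11, C13, C14

## 1 Introduction

Moment restrictions are attractive because they leave the data distribution almost free. The generalized method of moments (GMM) of Hansen (1982) is efficient however rough the density may be. A Bayesian procedure that places a prior on the density can bring smoothness requirements back in. The purpose of this paper is to measure these requirements for the procedure of Florens and Simoni (2012, 2021), and to find out how far a better prior can reduce them.

Let $x_1,\dots,x_n$ be i.i.d. with density $f_*$, and let $\theta_*\in\mathbb R^k$ solve $\int h(\theta,x)f_*(x)dx=0$, where $h$ takes values in $\mathbb R^r$ and $r\ge k$. Given $\theta$, Florens and Simoni put on the density a Gaussian prior whose trajectories satisfy the restrictions. They replace the likelihood by the Gaussian limit of an empirical process, so that the density can be integrated out explicitly. Their asymptotic analysis, which concerns consistency and asymptotic normality, treats the covariance operator of this process as known.

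We keep this setting, with a smooth $h$ and a positive density of Hölder smoothness $\beta$ on $[0,1]^m$. The first results hold for priors that have full support on the restricted space and depend regularly on $\theta$ (assumptions P-1 to P-3 below). The posterior is then asymptotically normal with the efficient variance, and is centered at the efficient GMM estimator plus a deterministic term $b_n$ (Theorem 3.1). For every fixed prior of this class,

$$\limsup_{n\to\infty}n^{2\beta/m}\|b_n\|=\infty$$

at a generic density of smoothness $\beta$, in the sense of Baire category (Theorem 3.2). Given a smooth family of prior means, a single prior achieves $\|b_n\|=O((n^{-1}\log^2n)^{2\beta/m})$ for all $\beta<m/2$ (Theorem 4.2). Within this class, a fixed prior that is valid at all densities of smoothness $\beta$ therefore exists if and only if $\beta>m/4$.

For a linear functional we allow any Gaussian prior whose mean is bounded in $L^2$, with arbitrary dependence on $n$. For a smooth nonconstant functional, the smallest worst-case bias among priors of effective dimension at most $J$ is of exact order $(1+J)^{-2\beta/m}$ (Theorems 3.3 and 4.1). Consequently, when $\beta\le m/2$, a uniform Bernstein–von Mises theorem for the functional excludes the minimax rate for the density. When $\beta\le m/4$, it forces the posterior of the density to be unbounded in $L^2$.

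The mechanism is simple. The Gaussian approximation measures the fit of $f$ by $\int(f-f_*)^2/f_*$. Among histograms, this criterion selects one proportional to the *harmonic* means of $f_*$ over the cells. An oscillation of amplitude $\delta$ that the prior cannot resolve thus distorts low-order moments by an amount of order $\delta^2$. The proofs show that no choice of prior mean, eigenvalues or eigenfunctions in the above classes cancels this effect.

Bias in semiparametric posteriors has been studied for particular families of priors by Knapik et al. (2011), Castillo (2012), Rivoirard and Rousseau (2012), Castillo and Rousseau (2015) and Rosa (2026). Agapiou and Wang (2021) and Giordano et al. (2022) give lower bounds over all Gaussian priors for the recovery of a whole function. They exploit the suboptimality of linear estimators, which cannot be the explanation here, since a sample mean is linear and efficient. Building on Bickel and Ritov (2003), Ritov et al. (2014) show that Bayesian plug-in estimators in white noise fail for some linear functional. Our functional is prescribed and may be a polynomial. Category arguments for posterior failure go back to Freedman (1965). To our knowledge, no lower bound over priors was available for the Florens–Simoni posterior.

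The number $m/4$ is familiar as an information barrier for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Here it is a cost of the procedure: the posteriors of Chernozhukov and Hong (2003) and Chib et al. (2018) require no smoothness of the density. We make no claim about versions of the procedure that estimate or regularize the covariance operator, or about non-smooth moment functions.

Section 2 describes the model and computes the posterior. Section 3 proves asymptotic normality and the lower bounds. Section 4 constructs priors that attain them.

## 2 The Semiparametric Model

Let $S=[0,1]^m$ and $\mathcal E=L^2(S)$, with inner product $\langle\cdot,\cdot\rangle$. The symbol $\|\cdot\|$ denotes the $L^2$, operator or Euclidean norm. Bounded functions are identified with multiplication operators. We write $P_n$ and $P_*$ for the empirical and true expectations, and all probabilities refer to the i.i.d. sample. The Hölder space $\mathcal C^\beta$ consists of the functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$. Its norm $\|\cdot\|_\beta$ dominates the supremum norm.

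The set $\Theta\subset\mathbb R^k$ is a compact rectangle and $h$ is $C^\infty$ on $\Theta\times S$. Put $h_\theta=h(\theta,\cdot)$. We assume that, for every $\theta$, the space $\mathcal H_\theta$ spanned by $1$ and the components of $h_\theta$ has dimension $r+1$.

Let $\mathcal M$ be the set of continuous, strictly positive densities $f$ for which $\theta\mapsto\langle f,h_\theta\rangle$ has a unique zero $\theta(f)$, interior to $\Theta$, with a Jacobian of rank $k$. Put $\mathcal M_\beta=\mathcal M\cap\mathcal C^\beta$.

If $q$ is uniformly close to $f\in\mathcal M$, then $\theta\mapsto\langle q,h_\theta\rangle$ is injective with full-rank Jacobian near $\theta(f)$ and has no zero elsewhere. Hence $\theta(\cdot)$ is continuous, and $\mathcal M_\beta$ is relatively open in the closed set of functions in $\mathcal C^\beta$ that integrate to one and satisfy the restrictions for some $\theta$. Thus $\mathcal M_\beta$ is a Baire space. A property is *generic* if it holds on a countable intersection of dense open subsets, which is itself dense.

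For $f_*\in\mathcal M$, let $\theta_*=\theta(f_*)$, $\bar h_\theta=P_*h_\theta$ and $V_\theta=\mathrm{Var}_*(h_\theta)$, and let $G$ be the Jacobian of $\bar h_\theta$ at $\theta_*$. Define

$$s=-G'V_{\theta_*}^{-1}h_{\theta_*},\qquad \mathcal I=G'V_{\theta_*}^{-1}G,\qquad \hat\theta_n=\theta_*+\mathcal I^{-1}P_ns .$$

Efficient GMM estimators equal $\hat\theta_n+o_P(n^{-1/2})$.

A trace-class operator $T$ has a kernel $T(x,y)$ and a diagonal $v[T]\in L^1$, characterized by $\int\varphi\,v[T]=\mathrm{tr}(\varphi T)$ for bounded $\varphi$. The $L^1$ norm of $v[T]$ is at most the trace norm of $T$. For a covariance operator, $v[T]$ is the variance function.

### 2.1 Prior distribution

The prior is

$$\theta\sim\mu_\theta,\qquad f\mid\theta\sim\mathcal N\Big(f_{0\theta},\frac1{\alpha n}\Omega_{0\theta}\Big),$$

where $\alpha=\alpha_n\to0$ and $1/\alpha=O(n)$. The choice $\alpha=1/n$ gives a *fixed prior*, and larger values give shrinking priors. The remaining ingredients do not depend on $n$ and satisfy the following assumptions.

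**P-1.** $\mu_\theta$ has a continuous, strictly positive density on $\Theta$.

**P-2.** $f_{0\theta}\in\mathcal E$ is a density with $\langle f_{0\theta},h_\theta\rangle=0$, and $\Omega_{0\theta}$ is a trace-class covariance operator with null space $\mathcal H_\theta$. They are $C^\infty$ in $\theta$, in the $L^2$ norm and the trace norm respectively.

**P-3.** Either $\Omega_{0\theta}$ does not depend on $\theta$, or $\sup_\theta\|v[\Omega_{0\theta}]\|<\infty$ and

$$\partial_i\Omega_{0\theta}=D_i\Omega_{0\theta}+\Omega_{0\theta}D_i^*,\qquad i=1,\dots,k,$$

for operators $D_i=D_{i\theta}$ that are $C^\infty$ in $\theta$ in the operator norms of both $L^2$ and $L^4$. In the first case we set $D_i=0$.

**Remark 2.1.** The null space in P-2 is the one used by Florens and Simoni. The first case of P-3 covers their Example 2.2. The second covers $\Omega_{0\theta}=U_\theta\Omega U_\theta^*$ whenever $v[\Omega]\in L^2$ and $U_\theta$, $U_\theta^{-1}$ are smooth in both norms, so all eigenvalues and eigenfunctions may move with $\theta$. It also covers the conditioned process of section 4.2.

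If $\lambda_{\theta j}$ are the eigenvalues of $\Omega_{0\theta}$, the *effective dimension* of the prior is

$$J_n=\sup_\theta\sum_j\frac{\lambda_{\theta j}}{\alpha+\lambda_{\theta j}} .$$

It tends to infinity. For each $\theta$, $\alpha$ times the sum decreases to zero as $\alpha\downarrow0$, and it is continuous in $\theta$. Dini's theorem gives

$$J_n=o(1/\alpha),\qquad\text{hence}\qquad J_n=o(n).\tag{2.1}$$

### 2.2 The sampling model

The data enter through a functional statistic $\hat r(t)=P_n\mathsf k(t,\cdot)$, such as the empirical distribution function. Its mean is $Kf_*$, where $K$ is an injective integral operator, and its covariance operator is $\Sigma/n$. The working model is $\hat r\mid f\sim\mathcal N(Kf,\Sigma/n)$, with $\Sigma$ held at its true value.

Write $\varphi=(f-f_*)/f_*$. The Cameron–Martin formula gives the log-likelihood ratio of $f$ to $f_*$ as $nP_n\varphi-\frac n2P_*\varphi^2$. Indeed, if $\varphi=K^*\psi-P_*K^*\psi$, then $K(f-f_*)=\Sigma\psi$, $\langle\hat r-Kf_*,\psi\rangle=P_n\varphi$ and $\langle\psi,\Sigma\psi\rangle=P_*\varphi^2$. Such $\varphi$ are dense among the centered elements of $L^2(P_*)$. Up to a constant, the working log-likelihood is therefore

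$$\ell_n(f)=nP_n(wf)-\frac n2\langle f,wf\rangle,\qquad w=1/f_*.\tag{2.2}$$

The posterior is the prior reweighted by $e^{\ell_n}$. Integrating out $f$ in an eigenbasis gives formula (2.16) of Florens and Simoni (2012). We denote the marginal posterior of $\theta$ by $\mu_\theta^{\hat r}$.

### 2.3 Posterior distribution

Consider first any prior $\mathcal N(f_0,C/n)$ with $\int f_0=1$, $C$ trace-class and $C1=0$. Define

$$\Gamma=C(I+wC)^{-1},\qquad R=(w^{-1}+C)^{-1},\qquad u=(I+Cw)^{-1}f_0=f_0-\Gamma wf_0 .$$

Since $\Gamma=C^{1/2}(I+C^{1/2}wC^{1/2})^{-1}C^{1/2}$, we have

$$0\le\Gamma\le C,\qquad\|\Gamma\|\le1/\inf w,\qquad\mathrm{tr}\,\Gamma\le\max(1,1/\inf w)\,\mathrm{tr}\{C(I+C)^{-1}\}.\tag{2.3}$$

Moreover $wu=Rf_0$, and $R(f_*\varphi)=\varphi$ whenever $C\varphi=0$. In particular,

$$wu-1=R(f_0-f_*).\tag{2.4}$$

For a trace-class $T$, put $Q_n(T)=n^{-2}\sum_{i,l}w(x_i)w(x_l)T(x_i,x_l)$, where $T(x_i,x_i)$ means $v[T](x_i)$.

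**Lemma 2.1.** *The posterior of $f$ is Gaussian with covariance $\Gamma/n$, and the posterior mean of $\langle f,g\rangle$ is $\langle u,g\rangle+P_n(w\Gamma g)$. The logarithm $L_n$ of the prior expectation of $e^{\ell_n}$ satisfies*

$$L_n/n=1+\Lambda_n+(P_n-P_*)(wu)+\tfrac12\{Q_n(\Gamma)-\mathbf EQ_n(\Gamma)\},\tag{2.5}$$

*where*

$$\Lambda_n=-\tfrac12\langle f_0,wu\rangle+\frac1{2n}\{\mathrm{tr}(w\Gamma)-\log\det(I+wC)\}.$$

**Proof.** Let $(c_j,\varphi_j)$ be the eigensystem of $C$ and write $f=f_0+n^{-1/2}\sum_j\sqrt{c_j}z_j\varphi_j$, with $z_j$ independent standard normal. Then

$$\ell_n(f)=\ell_n(f_0)+\sqrt n\,a'z-\tfrac12z'Tz,$$

where $T$ is the matrix of $C^{1/2}wC^{1/2}$ and $a_j=\sqrt{c_j}\{P_n(w\varphi_j)-\langle wf_0,\varphi_j\rangle\}$. The sequence $a$ is square summable for almost every sample. Completing the square gives the posterior and

$$L_n/n=P_n(wu)-\tfrac12\langle f_0,wu\rangle+\tfrac12Q_n(\Gamma)-\frac1{2n}\log\det(I+wC).$$

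Since $\Gamma1=0$, we have $P_*(wu)=\int u=1$ and $\mathbf EQ_n(\Gamma)=\mathrm{tr}(w\Gamma)/n$. □

The next lemma describes a change of weight. It does not require $1/w$ to be a density.

**Lemma 2.2.** *Let $w$ and $\tilde w=w+\Delta$ be bounded away from zero and infinity, and let $\tilde\Gamma,\tilde u$ correspond to $\tilde w$. Then*

$$\tilde\Gamma=\Gamma-\Gamma\Delta\tilde\Gamma=\Gamma-\tilde\Gamma\Delta\Gamma,\qquad\tilde u=u-\tilde\Gamma\Delta u,$$

$$\langle f_0,\tilde w\tilde u\rangle-\langle f_0,wu\rangle=\langle u,\Delta u\rangle-\langle\Delta u,\tilde\Gamma\Delta u\rangle.\tag{2.6}$$

**Proof.** The identities for $\tilde\Gamma$ are resolvent identities. The one for $\tilde u$ follows from $(I+C\tilde w)(\tilde u-u)=-C\Delta u$. Substituting $f_0=(I+Cw)u$ in the first term of (2.6) and $f_0=(I+C\tilde w)\tilde u$ in the second shows that their difference is $\langle u,\Delta\tilde u\rangle$. □

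We now take $f_0=f_{0\theta}$ and $C=\Omega_{0\theta}/\alpha$, so that all these objects are functions of $\theta$.

**Lemma 2.3.** *Under P-2 and P-3, for $f_*\in\mathcal M$,*

$$\partial_i\Gamma=(I-\Gamma w)D_i\Gamma+\Gamma D_i^*(I-w\Gamma),\tag{2.7}$$

$$\partial_i\Lambda_n=-\langle wu,\partial_if_0+D_i(u-f_0)\rangle-n^{-1}\mathrm{tr}(D_i\Gamma w\Gamma w).\tag{2.8}$$

*The following statements hold uniformly in $\theta$, for every multi-index $\kappa$.*

*(i) $\partial^\kappa\Gamma$ has operator norm $O(1)$ and trace norm $O(J_n)$.*

*(ii) $\partial^\kappa u\to\partial^\kappa u_\infty$ in $\mathcal E$ and $\partial^\kappa\Lambda_n\to\partial^\kappa\Lambda_\infty$, where*

$$u_\infty=f_*\{1-\bar h_\theta'V_\theta^{-1}(h_\theta-\bar h_\theta)\},\qquad\Lambda_\infty=-\tfrac12(1+\bar h_\theta'V_\theta^{-1}\bar h_\theta).$$

*(iii) In the second case of P-3, $\|v[\partial^\kappa\Gamma]\|=o(n)$.*

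**Proof.** We have $\partial_i\Gamma=(I-\Gamma w)(\partial_iC)(I-w\Gamma)$ and $C(I-w\Gamma)=\Gamma$, which gives (2.7). The first term of (2.8) is the derivative of $-\frac12\langle f_0,Rf_0\rangle$, because $\partial_iR=-R(\partial_iC)R$ and $CRf_0=f_0-u$. The second follows from

$$\partial_i\log\det(I+wC)=2\,\mathrm{tr}(wD_i\Gamma),\qquad\partial_i\mathrm{tr}(w\Gamma)=2\,\mathrm{tr}(wD_i\Gamma)-2\,\mathrm{tr}(D_i\Gamma w\Gamma w).$$

By (2.7) and induction, $\partial^\kappa\Gamma$ is a finite sum of terms

$$O_1\Gamma^{1/2}X\Gamma^{1/2}O_2^*,\tag{2.9}$$

where $\|X\|=O(1)$ and $O_1,O_2$ are possibly empty products of the $D_i$ and their derivatives. Together with (2.3), this proves (i). It also shows that the derivatives of $u$, and those of $\Lambda_n$ of positive order, are uniformly bounded.

We use the following fact. If smooth maps from $\Theta$ into a Banach space converge pointwise to a smooth map, and their derivatives of each positive order are uniformly bounded, then all derivatives converge uniformly. This follows from equicontinuity and Taylor's inequality $\sup\|\partial_iF\|\le2t^{-1}\sup\|F\|+t\sup\|\partial_i^2F\|$ for small $t$. It thus suffices to prove pointwise convergence in (ii).

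We have $w^{1/2}u=(I+w^{1/2}\Omega_{0\theta}w^{1/2}/\alpha)^{-1}w^{1/2}f_0$. By the spectral theorem, this converges to the projection of $w^{1/2}f_0$ on $w^{-1/2}\mathcal H_\theta$. So $u$ converges to the unique element of $f_*\mathcal H_\theta$ whose difference from $f_0$ is orthogonal to $\mathcal H_\theta$, which is $u_\infty$. Next, $\mathrm{tr}(w\Gamma)=o(n)$ by (2.1), and dominated convergence gives

$$0\le\log\det(I+wC)\le\sum_j\log(1+\|w\|_\infty\lambda_{\theta j}/\alpha)=o(1/\alpha)=o(n).$$

Hence $\Lambda_n\to-\frac12\langle f_0,wu_\infty\rangle=\Lambda_\infty$.

For (iii), the Cauchy–Schwarz inequality and $\Gamma\le C$ bound the absolute value of the diagonal of (2.9) by

$$\alpha^{-1}\|X\|\,v[O_1\Omega_{0\theta}O_1^*]^{1/2}\,v[O_2\Omega_{0\theta}O_2^*]^{1/2}.$$

For $Z\sim\mathcal N(0,\Omega_{0\theta})$, P-3 gives

$$3\|v[O_1\Omega_{0\theta}O_1^*]\|^2=\mathbf E\|O_1Z\|_{L^4}^4\lesssim\mathbf E\|Z\|_{L^4}^4=3\|v[\Omega_{0\theta}]\|^2,$$

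and likewise for $O_2$. All derivatives of the smooth $L^1$-valued map $\theta\mapsto\alpha v[\Gamma]$ are therefore bounded in $L^2$, and by Taylor's formula the map is smooth in $L^2$. Finally, $0\le\alpha v[\Gamma]\le v[\Omega_{0\theta}]$ and $\int\alpha v[\Gamma]\to0$, so $\alpha\|v[\Gamma]\|\to0$ by dominated convergence. The fact above and $1/\alpha=O(n)$ give (iii). □

## 3 Asymptotic Analysis

We first reduce the behavior of the posterior to that of a deterministic sequence (section 3.1). We then bound this sequence from below (section 3.2). Linear functionals under arbitrary Gaussian priors are treated in section 3.3.

### 3.1 Asymptotic normality with a deterministic bias

Define

$$b_n(f_*)=\arg\max_\Theta\Lambda_n-\theta_*,\qquad B_n(f_*)=\nabla\Lambda_n(\theta_*).$$

The proof below shows that the maximizer is unique for large $n$.

**Theorem 3.1.** *Under P-1 to P-3, for every $f_*\in\mathcal M$, we have $b_n\to0$, $b_n=(\mathcal I^{-1}+o(1))B_n$, and*

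$$\big\|\mu_\theta^{\hat r}-\mathcal N(\hat\theta_n+b_n,\mathcal I^{-1}/n)\big\|_{TV}\to0\quad\text{in probability.}$$

**Proof.** By (2.5), $L_n/n=1+\Lambda_n+Z_n+\rho_n$, where

$$Z_n=(P_n-P_*)(wu_\infty),\qquad\rho_n=(P_n-P_*)(wu-wu_\infty)+\tfrac12\{Q_n(\Gamma)-\mathbf EQ_n(\Gamma)\}.$$

In the first case of P-3, the term in braces does not depend on $\theta$ and we drop it. In the second case, let $T=\partial^\kappa\Gamma$. Since $T$ is self-adjoint and $T1=0$, the off-diagonal part of $Q_n(T)$ is a degenerate U-statistic. Thus

$$\mathrm{Var}\,Q_n(T)\lesssim n^{-2}\|T\|_{HS}^2+n^{-3}\|v[T]\|^2=o(1/n)$$

by Lemma 2.3 (i), (iii) and (2.1). With Lemma 2.3 (ii), the mean-square derivatives of $\rho_n$ satisfy $\sup_\theta\mathbf E(\partial^\kappa\rho_n)^2=o(1/n)$.

The Sobolev embedding $H^{k+2}(\Theta)\subset C^2(\Theta)$ yields a version of $\rho_n$ with $\|\rho_n\|_{C^2}=o_P(n^{-1/2})$. By Fubini's theorem, changing versions does not affect the posterior. Similarly $\|Z_n\|_{C^2}=O_P(n^{-1/2})$, and direct differentiation gives $\nabla Z_n(\theta_*)=P_ns$.

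The function $\Lambda_\infty$ has its unique maximum at $\theta_*$, with Hessian $-\mathcal I$. Both $\Lambda_n$ and $L_n/n-1$ converge to it in $C^2$, the latter in probability. With probability tending to one they therefore have unique maximizers $\theta_*+b_n$ and $\theta_n$, and these converge to $\theta_*$. The first-order conditions read

$$B_n=(\mathcal I+o(1))b_n,\qquad(\mathcal I+o_P(1))(\theta_n-\theta_*-b_n)=P_ns+o_P(n^{-1/2}).$$

Hence $\theta_n=\hat\theta_n+b_n+o_P(n^{-1/2})$.

Convergence in $C^2$ also gives $L_n(\theta_n+t/\sqrt n)-L_n(\theta_n)\to-\frac12t'\mathcal It$ locally uniformly, in probability. With probability tending to one, the left side is at most $-c\|t\|^2$ on its whole domain, for some $c>0$. By P-1 and dominated convergence, the posterior density of $\sqrt n(\theta-\theta_n)$ converges in $L^1$, in probability, to that of $\mathcal N(0,\mathcal I^{-1})$. □

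### 3.2 A lower bound on the bias

We need oscillations that are orthogonal to many prescribed functions. The extreme-point argument below is classical in the theory of widths (see Pinkus, 1985).

**Lemma 3.1.** *Let $Q\subset S$ be a cube and $\beta>0$. For any $N\ge1$ integrable functions, there is a smooth $\xi$ supported in $Q$, orthogonal to all of them, with*

$$\|\xi\|_\infty\le1,\qquad\|\xi\|^2\ge c,\qquad\|\xi\|_\beta\le c^{-1}N^{\beta/m}.$$

*The constant $c>0$ depends only on $Q$, $\beta$ and $m$.*

**Proof.** Divide $Q$ into $L$ congruent cubes, with $2N\le L\le2^{m+1}N$. In the $l$-th cube place a rescaled copy $\psi_l$ of a fixed smooth bump with values in $[0,1]$. The vectors $\sigma\in[-1,1]^L$ for which $\xi=\sum_l\sigma_l\psi_l$ satisfies the $N$ orthogonality conditions form a nonempty polytope. At an extreme point, at most $N$ coordinates lie in $(-1,1)$, since otherwise the point could be moved in both directions along a line. So at least half of the $\sigma_l$ equal $\pm1$. The bounds follow by scaling. □

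**Theorem 3.2.** *Assume P-1 to P-3. Let $\beta>0$ with $\mathcal M_\beta\neq\emptyset$, and let $N_n/J_n\to\infty$. Then, for generic $f_*\in\mathcal M_\beta$,*

$$\limsup_{n\to\infty}N_n^{2\beta/m}\|b_n(f_*)\|=\infty .$$

*In particular, this holds with $N_n=1/\alpha$.*

**Proof.** Fix $p\in\mathcal M_\beta$ and $A>0$, and put $\delta^2=AN_n^{-2\beta/m}$. We construct $q_n\in\mathcal M_\beta$ such that, for large $n$,

$$\|q_n-p\|_\beta\to0,\qquad\|B_n(q_n)-B_n(p)\|\ge c_p\delta^2,\tag{3.1}$$

where $c_p>0$ does not depend on $A$. Throughout, $w=1/p$, all quantities are evaluated at $\theta=\theta(p)$ after differentiation, and $\partial=\partial_1$, $D=D_1$.

*Step 1: expansion in the weight.* Let $\tilde w=w+\Delta$ with $\|\Delta\|_\infty=O(\delta)$. By (2.6), the first term of $\Lambda_n$ changes by $-\frac12\langle u,\Delta u\rangle+\frac12\langle\Delta u,\tilde\Gamma\Delta u\rangle$. By (2.7), its derivative in $\theta$ changes by

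$$-\langle\Delta,u\,\partial u\rangle+\langle\Delta\partial u,\tilde\Gamma\Delta u\rangle+\langle\Delta u,(I-\tilde\Gamma\tilde w)D\tilde\Gamma\Delta u\rangle .$$

The last two terms are $O(\delta\|\tilde\Gamma\Delta u\|)$.

In the trace term of (2.8), substitute $\tilde w=w+\Delta$ and $\tilde\Gamma=\Gamma-\Gamma\Delta\Gamma+\Gamma\Delta\tilde\Gamma\Delta\Gamma$. The terms that are linear in $\Delta$ add up to $n^{-1}\mathrm{tr}(\Delta T_n)$, where $T_n$ does not depend on $\Delta$ and has trace norm $O(J_n)$. Every remaining term of the difference contains at least two factors $\Delta$ and a factor $\Gamma$, so it is $O(\delta^2J_n/n)=o(\delta^2)$.

The total change in $\partial\Lambda_n$ is therefore

$$-\langle\Delta,Y_n\rangle+O(\delta\|\tilde\Gamma\Delta u\|)+o(\delta^2),\qquad Y_n=u\,\partial u-n^{-1}v[T_n].\tag{3.2}$$

Let $s_1$ be the first component of the efficient score $s$ at $p$. By Lemma 2.3 (ii), $u\to p$ and $\partial u\to ps_1$ in $L^2$. Hence $Y_n\to p^2s_1$ in $L^1$.

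*Step 2: the perturbation.* The function $s_1$ is continuous and nonzero, and $\int ps_1=0$. It is thus bounded below by a positive constant on some cube $Q$.

Choose integers $N_n'$ with $N_n'/J_n\to\infty$ and $N_n'/N_n\to0$. Let $e_1,e_2,\dots$ be the eigenfunctions of $\Gamma$, ordered by decreasing eigenvalue. Lemma 3.1 provides $\xi$, supported in $Q$, that is orthogonal to

$$\mathcal H_{\theta(p)},\qquad Y_n/p^2,\qquad e_1/p,\ \dots,\ e_{N_n'}/p .$$

Put $q_n=p+\delta\xi$. Then $\|q_n-p\|_\beta\lesssim\sqrt A\,(N_n'/N_n)^{\beta/m}\to0$. Since $\xi\perp\mathcal H_{\theta(p)}$, we have $q_n\in\mathcal M_\beta$ and $\theta(q_n)=\theta(p)$ for large $n$.

*Step 3: the resulting bias.* Uniformly on $S$,

$$\Delta=1/q_n-1/p=-\delta\xi/p^2+\delta^2\xi^2/p^3+O(\delta^3).$$

Since $u\to p$, we have $\Delta u=-\delta\xi/p+o(\delta)$ in $L^2$. The function $\xi/p$ is orthogonal to the first $N_n'$ eigenfunctions of $\Gamma$, so

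$$\|\Gamma(\xi/p)\|\le\|\xi/p\|\,\mathrm{tr}\,\Gamma/N_n'\to0 .$$

As $\|\tilde\Gamma-\Gamma\|=O(\delta)$, it follows that $\|\tilde\Gamma\Delta u\|=o(\delta)$. The contribution of order $\delta$ to $\langle\Delta,Y_n\rangle$ vanishes by construction. By (3.2), the first coordinate of $B_n(q_n)-B_n(p)$ equals

$$-\delta^2\int\xi^2s_1/p+o(\delta^2).$$

The integral is bounded below by a positive constant that depends only on $p$, $Q$ and $\beta$. This proves (3.1).

*Step 4: genericity.* For each integer $M\ge1$, let

$$\mathcal O_M=\{f\in\mathcal M_\beta:\ N_n^{2\beta/m}\|B_n(f)\|>M\text{ for some }n\ge M\}.$$

By (2.8) and the continuity of $\theta(\cdot)$, each $B_n$ is continuous, so $\mathcal O_M$ is open. Take $A>2M/c_p$ in (3.1). Then, for all large $n$, either $p$ or $q_n$ belongs to $\mathcal O_M$. So $\mathcal O_M$ is dense. On $\bigcap_M\mathcal O_M$ the conclusion holds for $B_n$, and hence for $b_n$ by Theorem 3.1. The choice $N_n=1/\alpha$ is allowed by (2.1). □

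**Corollary 3.1.** *Consider any fixed prior satisfying P-1 to P-3, and let $0<\beta\le m/4$. For generic $f_*\in\mathcal M_\beta$ there is a subsequence along which, for every $M$,*

$$\mu_\theta^{\hat r}\big(\|\theta-\theta_*\|\le Mn^{-2\beta/m}\big)\to0\quad\text{in probability.}$$

*Along this subsequence, credible sets of a fixed positive level and of diameter $O_P(n^{-1/2})$ have coverage tending to zero.*

**Proof.** Choose a subsequence on which $n^{2\beta/m}\|b_n\|\to\infty$. By Theorem 3.1, the posterior concentrates within $O_P(n^{-1/2})$ of $\theta_*+b_n$, and $n^{-1/2}\le n^{-2\beta/m}$. A credible set as in the statement that contains $\theta_*$ lies in a ball of radius $O_P(n^{-1/2})$ around $\theta_*$, whose posterior mass vanishes. □

**Remark 3.1.** Theorem 3.1 of Florens and Simoni (2012) states contraction at rate $M_n/\sqrt n$ for every $M_n\to\infty$, while its proof also uses $\alpha M_n^2\to\infty$. Its assumptions A-1 to A-3 hold here. In particular, the squared norm in A-1 is at least a constant times

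$$\int(f-f_*)^2/f_*\ \ge\ \bar h_\theta'V_\theta^{-1}\bar h_\theta\ \ge\ c\|\theta-\theta_*\|^2$$

for every density $f$ that satisfies the restrictions at $\theta$. Corollary 3.1 shows that some additional condition is unavoidable.

### 3.3 Linear functionals: the just-identified case

Let $\theta=\langle f,g\rangle$, with $g$ continuous and nonconstant. We now put a prior $\mathcal N(f_0,\Omega_0)$ directly on $f$, as in Remark 2.2 of Florens and Simoni (2012). We require only that

$$\int f_0=1,\qquad\|f_0\|\le A,\qquad\Omega_0\text{ is trace-class},\qquad\Omega_01=0.\tag{3.3}$$

There is no support condition, and both $f_0$ and $\Omega_0$ may depend on $n$. Put $C=n\Omega_0$ and $J=\mathrm{tr}\{C(I+C)^{-1}\}$. By Lemma 2.1, the posterior of $\theta$ is normal with mean $\tilde\theta=\langle u,g\rangle+P_n(w\Gamma g)$. Its bias is

$$b(f_*)=\mathbf E\tilde\theta-\theta_*=\langle u-f_*,g\rangle .$$

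Let $\mathcal B_\beta$ be the set of densities with $\|f-1\|_\beta\le1/2$.

**Theorem 3.3.** *There is a constant $c>0$, depending only on $g,\beta,m$ and $A$, such that for every $n$ and every prior satisfying (3.3),*

$$\sup_{f_*\in\mathcal B_\beta}|b(f_*)|\ge c\,(1+J)^{-2\beta/m}.$$

**Proof.** We construct two densities with different values of $\theta$ and almost the same expected posterior mean.

Choose cubes $Q_1,Q_2$ with $\gamma=\min_{Q_1}g-\max_{Q_2}g>0$. Put $N=\lceil c_1(1+J)\rceil$ and $\varepsilon=c_2N^{-2\beta/m}$, where $c_1$ is large and $c_2$ is small. Let $\Gamma$ and $u$ correspond to the constant weight $1+\varepsilon$. Then $\mathrm{tr}\,\Gamma\le J$ and $\|u\|\le A$. Let $e_j$ be the ordered eigenfunctions of $\Gamma$, completed by null vectors if necessary.

For $i=1,2$, Lemma 3.1 gives $\xi_i$ supported in $Q_i$ and orthogonal to

$$1,\qquad g,\qquad u\,\Gamma g,\qquad ue_1,\ \dots,\ ue_N .$$

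For $0\le\delta\le1/2$, the integral of $\delta^2\xi_i^2/(1+\delta\xi_i)$ is continuous in $\delta$ and at least a constant times $\delta^2$. If $c_2$ is small, there is therefore $\delta_i\lesssim\sqrt\varepsilon$ such that $\rho_i=\delta_i^2\xi_i^2/(1+\delta_i\xi_i)$ has integral $\varepsilon$. Define

$$q_i=\frac1{(1+\varepsilon)(1+\delta_i\xi_i)}=\frac{1-\delta_i\xi_i+\rho_i}{1+\varepsilon}.$$

These are densities. We have $\|\delta_i\xi_i\|_\beta\lesssim\sqrt{c_2}$, and multiplication is continuous in $\mathcal C^\beta$. A geometric series then shows that $q_i\in\mathcal B_\beta$ for small $c_2$. Since $\rho_i\ge0$ is supported in $Q_i$,

$$\langle q_1-q_2,g\rangle=\frac{\langle\rho_1-\rho_2,g\rangle}{1+\varepsilon}\ge\frac{\gamma\varepsilon}2.\tag{3.4}$$

Now apply Lemma 2.2 with $\tilde w=1/q_i$, so that $\Delta=(1+\varepsilon)\delta_i\xi_i$. It gives

$$\langle\tilde u-u,g\rangle=-\langle\Delta u,\Gamma g\rangle+\langle\tilde\Gamma\Delta\Gamma\Delta u,g\rangle .$$

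The first term is zero. As $\Delta u\perp e_1,\dots,e_N$, we have $\|\Gamma\Delta u\|\le(J/N)\|\Delta\|_\infty A$. The second term is thus at most a constant times $\varepsilon J/N$ in absolute value, which is below $\gamma\varepsilon/8$ when $c_1$ is large. With (3.4), this yields $|b(q_1)-b(q_2)|\ge\gamma\varepsilon/4$. □

**Corollary 3.2.** *Consider any sequence of priors satisfying (3.3) with a common $A$. Suppose that*

$$\sup_{f_*\in\mathcal B_\beta}\mathbf E\big\|\mu_\theta^{\hat r}-\mathcal N(P_ng,\mathrm{Var}_*(g)/n)\big\|_{TV}\to0.\tag{3.5}$$

*Suppose also that, under $f_*=1$, the posterior mass of $\{\|f-1\|\le\epsilon_n\}$ tends to one in probability. Then*

$$n^{1/2-m/(8\beta)}\,\epsilon_n\to\infty .$$

*In particular, $\epsilon_n\to\infty$ if $\beta\le m/4$, and $\epsilon_n/n^{-\beta/(2\beta+m)}\to\infty$ if $\beta\le m/2$.*

**Proof.** Comparing medians in (3.5) shows that $\sqrt n(\tilde\theta-P_ng)\to0$ in probability, uniformly on $\mathcal B_\beta$. By (2.3), this variable has uniformly bounded variance. Its mean $\sqrt n\,b(f_*)$ therefore tends to zero uniformly. Theorem 3.3 then gives $J/n^{m/(4\beta)}\to\infty$.

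Under $f_*=1$, a posterior draw minus the posterior mean is a centered Gaussian element $W$ with $\mathbf E\|W\|^2=J/n$. By Anderson's inequality, $\Pr(\|W\|\le\epsilon_n)\to1$. Since $\mathbf E\|W\|^4\le3(J/n)^2$, the Paley–Zygmund inequality gives $\Pr(\|W\|^2>J/(2n))\ge1/12$. Hence $\epsilon_n^2\ge J/(2n)$ for large $n$. □

## 4 Implementation

We now construct priors that attain the lower bounds. Fix an integer $d\ge\beta$. Let $E_j$ be the orthogonal projection on the functions that integrate to zero and are polynomials of degree at most $d$ on each dyadic cube of side $2^{-j}$. Set $E_{-1}=0$. Scaling and Taylor's formula give

$$\mathrm{rank}\,E_j\asymp2^{jm},\qquad v[E_j]\lesssim2^{jm},\qquad\|\psi-E_j\psi\|\lesssim2^{-j\beta}\|\psi\|_\beta\quad\text{if }\textstyle\int\psi=0.\tag{4.1}$$

We also use the following inequality, valid for all $\psi,a\in\mathcal E$:

$$\langle\psi,R\psi\rangle\le\langle\psi-Ca,w(\psi-Ca)\rangle+\langle a,Ca\rangle.\tag{4.2}$$

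To prove it, write the left side as $\sup_\varphi\{2\langle\psi,\varphi\rangle-\langle\varphi,f_*\varphi\rangle-\langle\varphi,C\varphi\rangle\}$. Split $\psi=(\psi-Ca)+Ca$ and maximize the two resulting expressions separately.

### 4.1 Just-identified case

**Theorem 4.1.** *Let $g\in\mathcal C^\beta$. For every $n$ and $J_0\ge0$ there is a prior satisfying (3.3), with $f_0=1$ and $J\le J_0$, such that*

$$\sup_{f_*\in\mathcal B_\beta}|b(f_*)|\le c\,(1+J_0)^{-2\beta/m},$$

*where $c$ depends only on $g,\beta$ and $m$.*

**Proof.** Take $d=\lceil\beta\rceil$. If $J_0<\mathrm{rank}\,E_0$, take $\Omega_0=0$. Otherwise let $l$ be the largest integer with $\mathrm{rank}\,E_l\le J_0$, and take $n\Omega_0=C=2^{2l\beta}E_l$. By (2.4),

$$b(f_*)=\big\langle f_*(g-\theta_*),\,R(1-f_*)\big\rangle .$$

Both $f_*(g-\theta_*)$ and $1-f_*$ integrate to zero and are bounded in $\mathcal C^\beta$. For either of them, (4.1) and (4.2) with $a=2^{-2l\beta}E_l\psi$ give $\langle\psi,R\psi\rangle\lesssim2^{-2l\beta}$. The Cauchy–Schwarz inequality completes the proof. □

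### 4.2 Overidentified case

The construction applies to any $r\ge k$. Let $f_{0\theta}(x)$ be a family of densities, $C^\infty$ in $(\theta,x)$, with $\langle f_{0\theta},h_\theta\rangle=0$.

Such a family exists whenever every $\theta\in\Theta$ is compatible with some positive continuous density. Indeed, one can approximate that density by a smooth function and restore the linear restrictions, for nearby $\theta$, by adding a small element of $\mathcal H_\theta$. The local families are then glued by a partition of unity in $\theta$.

Take $d=m$ and

$$\Omega=\sum_{j\ge0}\lambda_j(E_j-E_{j-1}),\qquad\lambda_j=(j+1)^{-2}2^{-jm}.$$

By (4.1), $\Omega$ is trace-class with a bounded variance function. Its null space consists of the constants. Define $H:\mathbb R^r\to\mathcal E$ by $Hc=c'h_\theta$, and put $W=H^*\Omega H$, which is invertible. The covariance of $Z\sim\mathcal N(0,\Omega)$ conditioned on $\langle Z,h_\theta\rangle=0$ is

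$$\Omega_{0\theta}=\Omega-\Omega HW^{-1}H^*\Omega.\tag{4.3}$$

**Theorem 4.2.** *The prior defined by $f_{0\theta}$ and (4.3) satisfies P-2 and P-3. For every $0<\beta<m/2$ and $f_*\in\mathcal M_\beta$,*

$$\|b_n(f_*)\|=O\big((\alpha\log^2(1/\alpha))^{2\beta/m}\big).$$

*Consequently, under P-1 and with $\alpha=1/n$, for every $\beta>m/4$ and every $f_*\in\mathcal M_\beta$,*

$$\big\|\mu_\theta^{\hat r}-\mathcal N(\hat\theta_n,\mathcal I^{-1}/n)\big\|_{TV}\to0\quad\text{in probability.}$$

**Proof.** The operator (4.3) is smooth in $\theta$, has null space $\mathcal H_\theta$, and satisfies $0\le\Omega_{0\theta}\le\Omega$. Differentiating it gives the identity in P-3 with

$$D_i=-\Omega HW^{-1}(\partial_iH)^*.$$

Since $v[\Omega]$ is bounded, $\Omega$ maps $L^2$ boundedly into $L^\infty$. Hence $D_i$ is smooth on both $L^2$ and $L^4$.

From now on $\theta=\theta_*$. For functions that integrate to zero, put

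$$|\psi|_\beta=\sup_{j\ge-1}2^{j\beta}\|\psi-E_j\psi\| .$$

We have $|\psi|_\beta\lesssim\|\psi\|_\beta$ by (4.1). Also $|\Omega\varphi|_\beta\lesssim\|\varphi\|$, because $\lambda_j\le2^{-jm}$. We claim that

$$\langle\psi,R\psi\rangle\lesssim(\alpha\log^2(1/\alpha))^{2\beta/m}\,|\psi|_\beta^2\qquad\text{for }\psi\perp\mathcal H_\theta.\tag{4.4}$$

Suppose $|\psi|_\beta=1$ and let $a=\sum_{j\le l}\lambda_j^{-1}(E_j-E_{j-1})\psi$, so that $\Omega a=E_l\psi$. Since $H^*\psi=0$,

$$\psi-\Omega_{0\theta}a=(I-\Omega HW^{-1}H^*)(\psi-E_l\psi),$$

which has norm $O(2^{-l\beta})$. Moreover, as $\beta<m/2$,

$$\langle a,\Omega_{0\theta}a\rangle\le\langle a,\Omega a\rangle\lesssim\sum_{j\le l}(j+1)^22^{j(m-2\beta)}\lesssim(l+1)^22^{l(m-2\beta)}.$$

Applying (4.2) to $\alpha a$ gives $\langle\psi,R\psi\rangle\lesssim2^{-2l\beta}\{1+\alpha(l+1)^22^{lm}\}$. The choice $2^{-lm}\asymp\alpha\log^2(1/\alpha)$ proves (4.4).

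Now put $y=\partial_if_0+D_i(u-f_0)$. This function integrates to zero, and $|y|_\beta=O(1)$. Since $D_i$ has rank at most $r$, the trace in (2.8) is bounded. By (2.4), the $i$-th coordinate of $B_n$ is

$$\langle R(f_*-f_0),y\rangle+O(1/n).$$

Choose $\varphi\in\mathcal H_\theta$ such that $y-f_*\varphi\perp\mathcal H_\theta$. Its coefficients are bounded in $n$, so $|y-f_*\varphi|_\beta=O(1)$. Both $f_*$ and $f_0$ satisfy the restrictions at $\theta_*$, and therefore

$$\langle R(f_*-f_0),f_*\varphi\rangle=\langle f_*-f_0,\varphi\rangle=0 .$$

We may thus replace $y$ by $y-f_*\varphi$. The Cauchy–Schwarz inequality and (4.4), applied to $f_*-f_0$ and $y-f_*\varphi$, give the stated bound for $B_n$, because $1/n=O(\alpha)$. It carries over to $b_n$ by the argument of Theorem 3.1.

Finally, if $\beta>m/4$, then $f_*\in\mathcal M_{\beta'}$ for some $\beta'\in(m/4,m/2)$. With $\alpha=1/n$ we obtain $\sqrt n\,b_n\to0$, and Theorem 3.1 concludes the proof. □

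### 4.3 The usual choices of eigenvalues

The eigenvalues in (4.3) are barely summable, and Theorem 3.2 shows that this matters. The 2016 version of Florens and Simoni's paper suggests polynomially or exponentially decreasing eigenvalues. Consider a fixed prior satisfying P-1 to P-3, with any eigenfunctions.

If $\lambda_{\theta j}\lesssim j^{-a}$ uniformly in $\theta$, with $a>1$, then $J_n=O(n^{1/a})$. Taking $N_n=n^{m/(4\beta)}$ shows that root-$n$ contraction fails at generic densities whenever $\beta<am/4$.

If $\lambda_{\theta j}\lesssim e^{-j}$ uniformly in $\theta$, then $J_n=O(\log n)$. For every finite $\beta$ and every $\gamma>2\beta/m$, the bias at a generic $f_*\in\mathcal M_\beta$ then exceeds $(\log n)^{-\gamma}$ infinitely often. With this choice, no finite Hölder smoothness guarantees even a polynomial rate for $\theta$.
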